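# On the Competitive Ratio of Edge Service Hosting with Interacting Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially hosted service consists of components, and both the rent and the cost of serving requests can depend combinatorially on which components are at the edge. For every class of monotone rent costs and every class of monotone service costs, we determine the optimal deterministic competitive ratio, taken in the worst case over the number and sizes of the components. It is the least $\sigma$ with $\theta_{\mathcal R}(\sigma)+\theta_{\mathcal G}(\sigma)+1/\sigma\le 1$, where $\theta$ is a static covering parameter of a cost class. The formula gives $3$ for fractionally subadditive (XOS) costs, $4$ if the rent is quadratic, and $2k+1$ if each request can be served by any one of $k$ components. We then determine the value of randomization along the complement-free hierarchy. For submodular costs it lowers the optimal ratio to exactly $2$. For XOS costs it is useless even against an oblivious adversary, and the ratio is exactly $3$. For subadditive costs on $n$ components, the ratio is $\Theta(\log n)$ with or without it.

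## 1 Introduction

A provider of a latency-sensitive service can rent edge resources on short contracts and keep part of the service close to its users. It pays rent for what is hosted, a service cost for what is missing, and a fetch cost whenever it downloads a part from the cloud. It must decide what to host without knowing future requests.

Existing guarantees treat partial hosting as a choice among nested levels. Retro-Renting has a constant competitive ratio when there is at most one intermediate level [2, 3]. Prakash, Karamchandani and Moharir [1] allow any finite number of levels. Their policies have order-optimal regret in the time horizon, but their bounds on the competitive ratio grow with the fetch cost and the number of levels.

The examples that motivate this literature are not nested. A news service has text, images and videos [1], and a translation service has many language pairs [3]. A request may need several components together, or any one of several. Rent may carry volume discounts or congestion charges. We ask which of these interactions permit a competitive ratio that is independent of the number of components, and what the best ratio is.

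### 1.1 Our Contributions

For deterministic policies we answer both questions for all monotone costs. Theorem 1 gives the exact set of factors by which a policy can simultaneously compete with the rent, service and fetch costs of every offline schedule. One counter-based policy attains the whole set.

For randomized policies we settle the standard hierarchy of cost classes. In the table, both the rent and the service cost belong to the stated class.

| Costs | Deterministic | Randomized |
|---|---|---|
| Submodular | $3$ | $2$ |
| XOS | $3$ | $3$ |
| Subadditive, $n$ components | $\Theta(\log n)$ | $\Theta(\log n)$ |

The XOS lower bound is the most delicate. It shows that a maximum of additive costs lets an oblivious adversary aim at the policy's realized state without seeing it.

In the model of [1], our results give competitive ratio $2+\kappa\Lambda/M$ for any number of levels. Here $\kappa$ bounds the arrivals per slot, $\Lambda$ is the largest slope of the service cost, and $M$ is the fetch cost.

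### 1.2 Related work

Hosting $n$ components is a metrical task system on $2^n$ states. General results give ratio $2^{n+1}-1$ deterministically [4] and $O(n^2)$ with randomization [5], and unrestricted tasks force $\Omega(n)$ [6]. For submodular costs, convex function chasing [7] applied to the Lovász extension gives $O(n)$. Linear dependence on the dimension is unavoidable for general convex chasing [8]. Logarithmic competitive recourse is known for packing and covering constraints with small violations [9] and for approximate submodular maximization [10]. Multi-component edge placement is studied in [11] with a load-balancing objective.

The constants $3$ and $2$ are known in one dimension [4, 12, 13, 14]. The one-dimensional trade-off with regret is studied in [15], and [16] combines regret and competitiveness in general task systems. Combinatorial ski rental [17, 18] allows submodular costs, but purchases are permanent, so there is no eviction decision. Caching with rejection penalties [19] is close to one instance of our model. We know of no earlier exact characterization across cost classes.

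Several of our tools are classical. Virtual time and averaging over offline schedules come from [4], and counters driven by dual prices are standard in online covering [20]. Gradient steps on the Lovász extension appear in [21]. The proof of Theorem 2(b) adapts [14]. Deriving an approximate Ramsey property from concentration follows [22]. The posterior of the offline solution, which guides our XOS construction, is used to design algorithms in [23]. The hierarchy of cost classes comes from combinatorial auctions [24].

## 2 System Setup

The service has a set $V$ of $n$ components. Fetching component $i$ costs $w_i>0$, and eviction is free. We write $w(S)=\sum_{i\in S}w_i$, $M=w(V)$ and $\bar S=V\setminus S$. A *cost function* is a nondecreasing map $f:2^V\to[0,\infty)$ with $f(\emptyset)=0$.

*Sequence of events in each time-slot*: Cost functions $c_t$ and $g_t$ are revealed, and the policy then chooses the hosted set $S_t$. Initially $S_0=\emptyset$. This is the usual timing for task systems. Corollary 2 treats the timing of [1], where the decision comes first. The adversary is oblivious.

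*Costs*: The policy pays $c_t(S_t)+g_t(\bar S_t)+w(S_t\setminus S_{t-1})$ in slot $t$. Its expected total cost is $\mathcal C$. For a schedule $P=(P_t)$ with $P_0=\emptyset$, the total rent, service and fetch costs are
$$R(P)=\sum_t c_t(P_t),\qquad G(P)=\sum_t g_t(\bar P_t),\qquad F(P)=\sum_t w(P_t\setminus P_{t-1}).$$

The functions $c_t$ come from a class $\mathcal R$ and the functions $g_t$ from a class $\mathcal G$. A class contains functions on ground sets of all sizes. We only require that membership be unaffected by scaling, restricting and renaming.

**Assumption 1.** Each class contains a nonzero function. If it contains $f$ on $V$, then it contains $S\mapsto\lambda f(\iota^{-1}(S))$ on $V'$, for every $\lambda\ge0$, every $U\subseteq V$ and every injection $\iota:U\to V'$.

A cost function is *submodular* if $f(S\cup U)+f(S\cap U)\le f(S)+f(U)$. It is *XOS* if it is a maximum of nonnegative additive functions, and *subadditive* if $f(S\cup U)\le f(S)+f(U)$. Each property implies the next. For example, a request that needs every component of a set $e$ has the submodular service cost $g(U)=\mathbf 1[U\cap e\neq\emptyset]$.

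A request that needs any one component of $e$ has service cost $g(U)=\mathbf 1[e\subseteq U]$. We call a nonnegative combination of these, with $1\le |e|\le k$, *$k$-redundant*.

*Performance metrics*: A triple $(A_R,A_G,A_F)\in[1,\infty)^3$ is *achievable* if, for every $(V,w)$, there are a policy and a constant $C_0$ such that
$$\mathcal C\le A_R\,R(P)+A_G\,G(P)+A_F\,F(P)+C_0\tag{1}$$
for every finite input and every schedule $P$. The optimal competitive ratios $\sigma_{\rm det}$ and $\sigma_{\rm rand}$ are the infima of the $\sigma$ for which deterministic and randomized policies, respectively, achieve $(\sigma,\sigma,\sigma)$. All our upper bounds have $C_0=0$, and all our lower bounds allow any $C_0$.

*Notations*: For a class $\mathcal F$ and $A\ge1$, let $\theta_{\mathcal F}(A)$ be the supremum of the $a\in[0,1]$ for which there are $f\in\mathcal F$, a set $S$ and a random set $Q\subseteq S$ with
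$$\mathbb P(i\in Q)\ge a\ \text{ for all } i\in S,\qquad A\,\mathbb E f(Q)<f(S).$$
It measures how much of every component of a set can be covered, on average, for less than a $1/A$ share of the set's cost. Taking $Q\in\{\emptyset,S\}$ shows that $\theta_{\mathcal F}(A)\ge 1/A$.

## 3 Policies

*Priced Counters (PC)*: Numbers $\pi_i\ge0$, $i\in S$, are *$(A,a)$-prices* for $f$ at $S$ if
$$A f(Q)\ \ge\ f(S)+\sum_{i\in S}\pi_i\big(\mathbf 1[i\in Q]-a\big)\qquad\text{for all }Q\subseteq V.\tag{2}$$
Lemma 1 shows that such prices exist for $f\in\mathcal F$ when $a=\theta_{\mathcal F}(A)$. We fix one choice for each $f$ and $S$. For XOS costs one can take $A$ times the weights of an additive function that attains $f(S)$. In general the prices solve a linear program of exponential size.

> **Algorithm 1 (PC).** Input: $A_R,A_G,A_F$. Set $a=\theta_{\mathcal R}(A_R)$ and $b=\theta_{\mathcal G}(A_G)$. Keep a virtual set $Z$, initially empty, and one counter per component, initially zero. In slot $t$, run a virtual clock through $[t-1,t)$.
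> 1. Counters in $Z$ grow at rates equal to the $(A_R,a)$-prices for $c_t$ at $Z$.
> 2. Counters outside $Z$ grow at rates equal to the $(A_G,b)$-prices for $g_t$ at $\bar Z$.
> 3. When the counter of $i$ reaches $A_Fw_i$, reset it, toggle the membership of $i$ in $Z$, and update the rates.
> 4. Among the sets visited during $[t-1,t)$, host one that minimizes $c_t(Z)+g_t(\bar Z)$.

The rates within a slot are bounded, so each slot has finitely many toggles.

*Proximal Hosting (PH)*: This policy is for submodular costs. It uses the Lovász extension $\hat f(x)=\int_0^1 f(\{i:x_i>\xi\})\,d\xi$.

> **Algorithm 2 (PH).** Input: $\lambda>0$. Set $x_0=0$ and draw $\xi$ uniformly from $[0,1]$ once. In slot $t$, compute
> $$x_t=\arg\min_{x\in[0,1]^V}\ \hat c_t(x)+\hat g_t(\mathbf 1-x)+\frac\lambda2\sum_i w_i(x_i-x_{t-1,i})^2$$
> and host $S_t=\{i:x_{t,i}>\xi\}$.

## 4 Main Results and Discussion

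### 4.1 Deterministic Policies

**Theorem 1 (All monotone costs).** Let $\mathcal R$ and $\mathcal G$ satisfy Assumption 1, and consider the condition
$$\theta_{\mathcal R}(A_R)+\theta_{\mathcal G}(A_G)+\frac1{A_F}\le1.\tag{3}$$

(a) If (3) holds, then PC satisfies (1) with $C_0=0$.

(b) If (3) fails, then deterministic policies cannot achieve $(A_R,A_G,A_F)$.

Consequently,
$$\sigma_{\rm det}=\inf\{\sigma\ge1:\ \theta_{\mathcal R}(\sigma)+\theta_{\mathcal G}(\sigma)+1/\sigma\le1\},$$
where $\inf\emptyset=\infty$.

Theorem 1 reduces the online problem to two separate static calculations, one for the rent and one for the service cost. Here are some outcomes.

**Corollary 1.** Let $h$ range over the nonnegative additive functions.

| Rent | Service | $\sigma_{\rm det}$ |
|---|---|---|
| Any class of XOS functions | Any class of XOS functions | $3$ |
| $h^q$, $q\ge1$ | Any class of XOS functions | The root of $\sigma^{-1/q}+2/\sigma=1$, which is $4$ for $q=2$ |
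| Any class of XOS functions | $k$-redundant | $2k+1$ |
| $h^2$ | $k$-redundant | $(k+1)^2$ |

### 4.2 Randomized Policies

**Theorem 2 (Submodular costs).** Let both classes consist of all submodular cost functions.

(a) For every $\lambda>0$ and every schedule $P$, PH satisfies
$$\mathcal C\le(1+1/\lambda)\big(R(P)+G(P)\big)+(1+\lambda)F(P).$$

(b) If $1/A+1/A_F>1$, then randomized policies cannot achieve $(A,A,A_F)$.

In particular, $\sigma_{\rm rand}=2$.

The parameter $\lambda$ trades competitive ratio against regret. With $\lambda=\sqrt{H/M}$, the regret against any static schedule with $R+G\le H$ is at most $2\sqrt{MH}$, whatever the number of components.

**Theorem 3 (XOS costs).** Let both classes consist of all XOS functions. Randomized policies can achieve $(A_R,A_G,A_F)$ if and only if
$$1/A_R+1/A_G+1/A_F\le1.$$
In particular, $\sigma_{\rm rand}=\sigma_{\rm det}=3$.

For XOS costs, randomization therefore improves no point of the trade-off. A common factor on rent and service cannot fall below $2$, however large $A_F$ is. For submodular costs that factor can approach $1$.

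**Theorem 4 (Subadditive costs).** Consider subadditive rent and service costs on $n\ge2$ components.

(a) With suitable inputs, PC is $O(\log n)$-competitive.

(b) Every randomized policy has competitive ratio $\Omega(\log n)$, even when all $w_i=1$.

We finally return to the model of [1]. It has levels $0=\alpha_1<\dots<\alpha_K=1$, and level $\rho$ costs $c\rho+g(\rho)r_t\le\kappa$ in slot $t$. The function $g$ decreases from $1$ to $0$, and $r_t\in[0,\kappa]$ is revealed after the decision. Raising the level by $\delta$ costs $M\delta$. Let
$$\Lambda=\max_i\frac{g(\alpha_i)-g(\alpha_{i+1})}{\alpha_{i+1}-\alpha_i}.$$

**Corollary 2.** In this model, PH delayed by one slot has competitive ratio at most $2+\kappa\Lambda/M$ when $\lambda=1$. With $\lambda$ tuned to the horizon $T$, it has adversarial regret at most $2\sqrt{(M+\kappa\Lambda)\kappa T}+\kappa\Lambda$.

**Remark.** The lower bounds in Theorems 1 and 3 use many components, and better ratios may be possible for a fixed small $n$. We do not determine $\sigma_{\rm rand}$ for arbitrary pairs of classes.

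## 5 Proof of theorems

### 5.1 Proof of Theorem 1(a)

**Lemma 1.** If $f\in\mathcal F$ and $a=\theta_{\mathcal F}(A)$, then $(A,a)$-prices for $f$ exist at every set $S$.

*Proof.* Every random $Q\subseteq S$ with marginals at least $a$ satisfies $A\,\mathbb Ef(Q)\ge f(S)$. This is clear if $a=1$. If $a<1$ and the inequality failed, we could replace $Q$ by $S$ with a small probability. That would raise all marginals above $a$ and keep $A\,\mathbb Ef(Q)<f(S)$, contrary to the definition of $\theta$.

So the linear program that minimizes $A\,\mathbb Ef(Q)$ over these distributions has value at least $f(S)$. Optimal multipliers $\pi_i\ge0$ for its marginal constraints give (2) for all $Q\subseteq S$. Monotonicity extends (2) to all $Q\subseteq V$. ∎

*Proof of Theorem 1(a).* The hosted set costs at most the time average of $c_t(Z)+g_t(\bar Z)$ over the slot. The hosted sets form a subsequence of the virtual sets, so their fetch cost is at most the virtual fetch cost. It therefore suffices to bound the cost of $Z$.

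Extend $P$ to virtual time by using $P_t$ on $[t-1,t)$. Let $\pi_i$ be the current rate of counter $i$, and define
$$e_i=\begin{cases}\mathbf 1[i\in P]-a,& i\in Z,\\ \mathbf 1[i\notin P]-b,& i\notin Z.\end{cases}$$
Applying (2) to both cost functions gives, at every moment,
$$c_t(Z)+g_t(\bar Z)\le A_Rc_t(P)+A_Gg_t(\bar P)-\sum_i\pi_ie_i.$$
Let $N_i$ and $N_i^*$ count the fetches of $i$ by $Z$ and by $P$. It remains to prove
$$w_iN_i\le\int\pi_ie_i+A_Fw_iN_i^*.\tag{4}$$

Split time into cycles, each consisting of an off phase ($i\notin Z$) followed by an on phase ($i\in Z$). The last cycle may be incomplete. The integral of $\pi_i$ over a phase is at most $A_Fw_i$, with equality if the phase is complete. By (3), $(1-a-b)A_Fw_i\ge w_i$. Each cycle falls under one of three cases.

*Case 1: $P$ omits $i$ throughout the off phase.* If that phase is incomplete, the cycle has no fetch and $\int\pi_ie_i\ge0$. Otherwise $\int\pi_ie_i\ge(1-b)A_Fw_i-aA_Fw_i\ge w_i$.

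*Case 2: the cycle is complete and $P$ hosts $i$ throughout the on phase.* Then $\int\pi_ie_i\ge(1-a)A_Fw_i-bA_Fw_i\ge w_i$.

*Case 3: neither of the above holds.* Some maximal interval on which $P$ hosts $i$ meets the off phase and ends within this cycle, possibly at the horizon. Charge the cycle to the fetch that began this interval. No later cycle meets the interval, so no fetch is charged twice. Moreover,
$$\int\pi_ie_i+A_Fw_i\ge(1-a-b)A_Fw_i\ge w_i.$$

Each cycle contains at most one fetch by $Z$. Summing over the cycles proves (4). ∎

### 5.2 Proof of Theorem 1(b)

Suppose that (3) fails. Dividing its three terms by their sum gives $a,b,d>0$ with
$$a+b+d=1,\qquad a<\theta_{\mathcal R}(A_R),\qquad b<\theta_{\mathcal G}(A_G),\qquad d<1/A_F.$$
Fix $d'\in(d,1/A_F)$.

By the definition of $\theta$ and Assumption 1, there are $\delta>0$, functions $c\in\mathcal R$ and $g\in\mathcal G$ on a common set $[k]$, and random sets $Q,Q'\subseteq[k]$ such that
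$$c([k])=g([k])=1,\qquad A_R\,\mathbb Ec(Q)\le1-2\delta,\qquad A_G\,\mathbb Eg(Q')\le1-2\delta.$$
Here we pad the smaller ground set with irrelevant components. By deleting elements at random, we may assume that all marginals of $Q$ equal $a$ and all marginals of $Q'$ equal $b$.

Consider words of length $B$ over the alphabet $\{\mathsf{in},\mathsf{out},\mathsf{opp}\}$. Let $\mu$ be the product measure with letter probabilities $a,b,d$. Let $\Omega$ be the set of words with at most $d'B$ letters $\mathsf{opp}$. Choose $B$ so large that $\mu(\Omega)\ge2/3$ and $2k\max(A_R,A_G)/\sqrt B\le\delta$.

**Lemma 2.** Every set $W$ of words with $\mu(W)\ge1/3$ contains words $z_1,\dots,z_k$, not necessarily distinct, with
$$\frac{A_R}B\sum_{\ell=1}^Bc\big(\{j:z_j(\ell)=\mathsf{in}\}\big)\le1-\delta.$$
The same holds with $A_G,g,\mathsf{out}$ in place of $A_R,c,\mathsf{in}$.

*Proof.* Let $D$ be the Hamming distance from a $\mu$-random word to $W$. Changing one letter changes $D$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}D\le B/2$. Since $\mathbb P(D=0)\ge1/3$, we also have $\operatorname{Var}D\ge(\mathbb ED)^2/3$. Hence $\mathbb ED\le2\sqrt B$.

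Draw a $k\times B$ array with independent columns. In each column, the positions of $\mathsf{in}$ form a copy of $Q$, and every other entry is $\mathsf{out}$ or $\mathsf{opp}$ with odds $b:d$. Each row has law $\mu$.

Replace each row by a nearest word of $W$. This alters at most $2k\sqrt B$ columns in expectation, and $0\le c\le1$. The displayed quantity therefore has expectation at most $1-2\delta+2kA_R/\sqrt B\le1-\delta$. The second claim is symmetric. ∎

*Proof of Theorem 1(b).* The service has $2k$ components for each word in $\Omega$, all with unit fetch cost. Fix a deterministic policy and $\varepsilon>0$ with $2\varepsilon\le1-A_Fd'$.

Before slot $t$, call a word *on* if at least $k$ of its components lie in $S_{t-1}$, and *off* otherwise. One of the two kinds has measure at least $1/3$.

- If the on words do, apply Lemma 2 to them. Choose distinct components $i_1,\dots,i_k\in S_{t-1}$ with words $z_1,\dots,z_k$. Issue $c_t(S)=\varepsilon c(\{j:i_j\in S\})$ and $g_t=0$.
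- Otherwise, apply the second part of Lemma 2 to the off words. Choose distinct components $i_1,\dots,i_k\notin S_{t-1}$ with the resulting words. Issue $g_t(U)=\varepsilon g(\{j:i_j\in U\})$ and $c_t=0$.

The policy is deterministic, so this sequence can be fixed in advance. Suppose the policy makes $N$ fetches in $T$ slots. It then makes at most $N$ evictions and changes its set in at most $2N$ slots. Every other slot costs $\varepsilon$, so
$$\mathcal C\ge\varepsilon T+(1-2\varepsilon)N.$$

For $\ell=1,\dots,B$, define a schedule $P^\ell$ by the $\ell$th letter of each component's word. It always hosts the components with letter $\mathsf{in}$ and never hosts those with letter $\mathsf{out}$. In slot $t$, it hosts a component with letter $\mathsf{opp}$ exactly when that component is not in $S_{t-1}$.

A component of $S_{t-1}$ lies in $P^\ell_t$ exactly when its letter is $\mathsf{in}$. A component outside $S_{t-1}$ is missing from $P_t^\ell$ exactly when its letter is $\mathsf{out}$. By Lemma 2, the average of $A_RR(P^\ell)+A_GG(P^\ell)$ over $\ell$ is at most $(1-\delta)\varepsilon T$.

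After the first slot, the schedules fetch a component only when the policy has just evicted it, and at most a fraction $d'$ of them do so. The average of $F(P^\ell)$ is thus at most $n+d'N$. Averaging (1) over $\ell$ would give $\delta\varepsilon T\le A_Fn+C_0$ for every $T$, which is impossible. ∎

### 5.3 Proof of Theorem 2(a)

For a submodular cost function $f$, Edmonds' greedy theorem [25] states that, on $[0,1]^V$,
$$\hat f(x)=\max\{\langle p,x\rangle:\ p\ge0,\ p(S)\le f(S)\text{ for all }S\}.$$
Thus $x_t$ is part of a saddle point. This gives $p_t,q_t\ge0$ such that $p_t(S)\le c_t(S)$ and $q_t(S)\le g_t(S)$ for all $S$, and
$$\begin{gathered}\langle p_t,x_t\rangle=\hat c_t(x_t),\qquad\langle q_t,\mathbf 1-x_t\rangle=\hat g_t(\mathbf 1-x_t),\\ x_{t,i}=\operatorname{clip}_{[0,1]}\Big(x_{t-1,i}+\frac{q_{t,i}-p_{t,i}}{\lambda w_i}\Big).\end{gathered}\tag{5}$$

Fix a component $i$ and drop its index. Let $u_t=\mathbf 1[i\in P_t]$ and $h_t=p_tu_t+q_t(1-u_t)$, and let $N^*$ count its fetches by $P$. The projection in (5) gives
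$$(p_t-q_t)(x_t-u_t)\le\lambda w(x_t-x_{t-1})(u_t-x_t)\le\frac{\lambda w}2\big[(x_{t-1}-u_t)^2-(x_t-u_t)^2\big].$$
The bit $u_t$ changes at most $2N^*$ times, and each change alters $(x-u)^2$ by at most one. Hence
$$\sum_t\big[p_tx_t+q_t(1-x_t)\big]\le\sum_th_t+\lambda wN^*.$$

The expected fetch cost of the component in slot $t$ is $w(x_t-x_{t-1})^+$. If $u_t=0$, this is at most $q_t/\lambda=h_t/\lambda$. If $u_t=1$, it is at most $w(x_t-x_{t-1})+p_t/\lambda$, and $p_t=h_t$. The differences $x_t-x_{t-1}$ sum to at most one on each of the $N^*$ intervals where $u_t=1$. So the total expected fetch cost is at most $\sum_th_t/\lambda+wN^*$.

Summed over components and slots, the $h_t$ total at most $R(P)+G(P)$. With $\Psi=R(P)+G(P)+\lambda F(P)$, we obtain
$$\mathbb E[\text{rent and service cost of PH}]\le\Psi,\qquad\mathbb E[\text{fetch cost of PH}]\le\Psi/\lambda.\tag{6}$$
Adding the two bounds proves the claim. ∎

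### 5.4 Proof of Theorem 2(b)

Take one component with $w=1$, and suppose that a policy satisfies (1) with $(A,A,A_F)$. Let $x_t$ be its probability of hosting in slot $t$. Put $\lambda=A_F/A$, and let $h$ be the reciprocal of a large integer.

The adversary maintains $y_t\in\{0,h,\dots,1\}$ with $y_0=0$. A *down* slot charges rent $\lambda h$ and lowers $y$ by $h$. An *up* slot charges service cost $\lambda h$ and raises $y$ by $h$. Both moves are clipped to $[0,1]$.

Let $z=x_{t-1}-y_{t-1}$. For interior $y_{t-1}$, the slot is down exactly when $z>0$. At $y_{t-1}=0$ it is down exactly when $z>h^2$, and at $y_{t-1}=1$ it is up exactly when $z<-h^2$. The rule uses only probabilities, so the adversary is oblivious. Let $Y=\sum_t(y_t-y_{t-1})^+$ and $D=\sum_t|x_t-x_{t-1}|$, and let $I$ count the slots in which $y$ does not move.

Let $W_t(u)$ be the minimum of $R+G+\lambda F$ over the first $t$ slots followed by a final move to state $u$. An up slot replaces $W(0)$ by $\min\{W(0)+\lambda h,W(1)\}$. A down slot replaces $W(1)$ by $\min\{W(1)+\lambda h,W(0)+\lambda\}$. By induction, $W_t(1)-W_t(0)=\lambda(1-y_t)$ and $W_T(0)=\lambda Y$. So (1) gives $\mathcal C\le A_FY+C_0$.

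Whenever $y$ moves, $|x_{t-1}-y_t|\ge|z|+h-2h^2$. Since $|x_T-y_T|\le1$, it follows that $D\ge(1-2h)(2Y-1)-1$. The expected fetch cost is at least $D/2$.

Evaluate rent and service at $x_{t-1}$ instead of $x_t$. This changes their total by at most $\lambda hD$. An up move and the next down move across the same grid interval then cost at least $\lambda h(1+h-2h^2)\ge\lambda h$ together, and there are at least $(Y-1)/h$ such pairs. Each slot in which $y$ does not move costs at least $\lambda h^3$. Therefore
$$\mathcal C\ge\big[\lambda+(1-2\lambda h)(1-2h)\big]Y+\lambda h^3I-O(1).$$
As $T\to\infty$, we have $Y+I\to\infty$, so the bracket is at most $A_F$. Letting $h\to0$ gives $A_F/A+1\le A_F$, that is, $1/A+1/A_F\le1$. ∎

### 5.5 Proof of Theorem 3

For XOS costs $\theta(A)=1/A$ (see the Appendix), so sufficiency follows from Theorem 1(a). Necessity follows from the next lemma.

**Lemma 3.** Let $s_R,s_G,s_F>0$ satisfy $\sqrt{s_R}+\sqrt{s_G}+\sqrt{s_F}=1$, and let $0<\varepsilon<1/10$. There are a service and a random XOS input of some length $T$ with the following properties.

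1. Every realization has a schedule with $R\le s_RT$, $G\le s_GT$ and $F\le(s_F+\varepsilon)T$.
2. Every policy, from any initial set, has expected cost at least $(1-9\varepsilon)T$.

To deduce necessity, suppose $\Sigma=1/A_R+1/A_G+1/A_F>1$. Take $s_R=(\Sigma A_R)^{-2}$, $s_G=(\Sigma A_G)^{-2}$ and $s_F=(\Sigma A_F)^{-2}$. The schedule in Lemma 3 has weighted cost at most $(1/\Sigma+\varepsilon A_F)T$. For small $\varepsilon$, sufficiently many independent repetitions of the input violate (1) for any given $C_0$.

In the construction, each component carries a random walk, which represents the chance that the offline schedule hosts it. The costs charge the policy for the least plausible value at which it hosts, or omits, a noticeable fraction of components. The policy is thereby forced to keep two thresholds, and it pays a fetch whenever a walk crosses between them. We use walks of many speeds so that varying the thresholds over time does not help.

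**The walk.** Fix an integer $N\ge\max\{1/\varepsilon,\,3/s_R,\,3/s_G,\,3/s_F\}$. The walk has values in $\{1/N,\dots,1-1/N\}$ and attempts steps $\pm1/N$ with equal probability. An attempt to reach $0$ or $1$ is *blocked*, and the walk stays where it is. It starts from its stationary distribution, which is uniform. Put $\phi=1/(2N(N-1))$.

The expected passage time from $k/N$ to $(k+1)/N$ is $2k$, and the expected time back is $2(N-1-k)$. A round trip between values $\alpha<\beta$ therefore takes expected time $(\beta-\alpha)/\phi$.

An *upcrossing* is a passage from a value at most $\alpha$ to a value at least $\beta$. By the elementary renewal theorem, we can fix an integer $L\ge1/(\varepsilon\phi)$ such that, for all values $\alpha<\beta$,
$$\mathbb E[\text{number of upcrossings among }L\text{ consecutive positions}]\ge\frac{(1-\varepsilon)L\phi}{\beta-\alpha}.\tag{7}$$

**Parameters.** Put $\eta=\varepsilon\phi/(2LN)$, and fix an integer $J\ge2N^2L/\varepsilon^3$. For an integer $\tau$, let
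$$\tau_j=\tau L^{j-1},\qquad T=\tau_{J+1},\qquad W_j=\frac{s_F\tau_j}{J\phi}.$$
Choose $\tau$ so that $W_1\ge N/(\eta\varepsilon)$. Choose an integer $B$ with $\sqrt B\ge N^2/(\eta\varepsilon)$.

**Components.** Take the complete $B$-ary tree of depth $T$. For each $j\le J$, label it at random as follows, using independent randomness at each node.

- The root receives a uniform value.
- A node at depth $1\le t<T$ takes one step of the walk from its parent's value if $\tau_j$ divides $t$, and copies that value otherwise.
- A leaf receives a bit whose mean is its parent's value.

Let $\mu_j$ be the law of this labeling and $V_j$ its finite support. The components are the disjoint union of the $V_j$. A labeling $\omega\in V_j$ has fetch cost $W_j\mu_j(\omega)$. Then
$$M=\sum_{j\le J}W_j\le \frac{T}{L\phi}\le\varepsilon T.$$

**Schedules.** Fix a leaf $\ell$. Let $m_t(\omega)$ be the value that $\omega$ assigns to the ancestor of $\ell$ at depth $t-1$. Put $\omega\in P_t^\ell$ if the first blocked step on the path from this ancestor to $\ell$ is an attempt to reach $1$. If no step on that path is blocked, put $\omega\in P_t^\ell$ when the leaf's bit is $1$. Optional stopping gives
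$$\mu_j\big(P_t^\ell\mid\text{labels on the path down to depth }t-1\big)=m_t.\tag{8}$$

After the first slot, $P^\ell$ fetches a component only after a step blocked at the bottom. Under $\mu_j$, a step is blocked there with probability $1/(2(N-1))$, and by (8) a fetch then follows with probability $1/N$. Hence
$$F(P^\ell)\le M+\sum_jW_j\phi\,T/\tau_j\le(s_F+\varepsilon)T.$$

**Input.** Draw a uniform root-to-leaf path $v_0,\dots,v_T$. From now on, $m_t$ refers to this path. Let $p$ range over the nonnegative additive functions with $p(V)\le N$, and define
$$c_t(S)=s_R\max\{p(S):\ p(P_t^\ell)\le1\text{ for all leaves }\ell\text{ below }v_t\},$$
$$g_t(U)=s_G\max\{p(U):\ p(\bar P_t^\ell)\le1\text{ for all leaves }\ell\text{ below }v_t\}.$$
A leaf counts as lying below itself. These functions are XOS, and the schedule $P^{v_T}$ has property 1.

To prove property 2, fix a policy and define two quantities in $[0,N]$.

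- $X_t$ is the largest $1/\alpha$ such that $\mu_j(S_{t-1}\cap\{m_t=\alpha\})\ge\eta$ for some $j$.
- $Y_t$ is the largest $1/(1-\beta)$ such that $\mu_j(\bar S_{t-1}\cap\{m_t=\beta\})\ge\eta$ for some $j$.

An empty maximum is zero. Let $\Phi$ be the policy's realized fetch cost.

**Lemma 4.** The expected rent and service cost is at least
$$\mathbb E\sum_t(s_RX_t+s_GY_t)-\varepsilon(T+M+\mathbb E\Phi).$$

*Proof.* Condition on $v_{t-1}$ and on the policy's randomness. This fixes $S_{t-1}$, and $v_t$ remains a uniform child of $v_{t-1}$. Suppose that $X_t=1/\alpha$ is witnessed by $j$, and let $Z=S_{t-1}\cap V_j\cap\{m_t=\alpha\}$. For a child $u$ of $v_{t-1}$, put
$$e(u)=\max_{\ell\text{ below }u}\big|\mu_j(Z\cap P_t^\ell)-\alpha\mu_j(Z)\big|.$$

Choose a maximizing leaf below each child. The corresponding $B$ functions $\mathbf 1_{P_t^\ell}-m_t$ are conditionally independent given the value at $v_{t-1}$, and they have conditional mean zero by (8). So they are orthogonal in $L^2(\mu_j)$, and each has norm at most one. Bessel's inequality applied to $\mathbf 1_Z$ gives $\sum_ue(u)^2\le1$. Hence $\mathbb E\,e(v_t)\le B^{-1/2}$.

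The additive function
$$p(S)=\frac{\mu_j(S\cap Z)}{\alpha\mu_j(Z)+e(v_t)}$$
is feasible in the definition of $c_t$. Since $\mu_j(Z)\ge\eta$ and $\alpha\ge1/N$,
$$p(S_t)\ge\frac1\alpha-\frac{N^2}{\eta}e(v_t)-\frac N{\eta W_1}w(S_{t-1}\setminus S_t).$$
The choices of $B$ and $\tau$ now give
$$\mathbb Ec_t(S_t)\ge s_R\,\mathbb E\big[X_t-\varepsilon-\varepsilon w(S_{t-1}\setminus S_t)\big],$$
and this is trivial when $X_t=0$. The same argument applied to complements gives
$$\mathbb Eg_t(\bar S_t)\ge s_G\,\mathbb E\big[Y_t-\varepsilon-\varepsilon w(S_t\setminus S_{t-1})\big].$$
Sum over $t$. The evicted weight is at most $M+\Phi$, and $s_R+s_G\le1$. ∎

**Lemma 5.** In every realization, $\sum_t(s_RX_t+s_GY_t)+\Phi\ge(1-6\varepsilon)T$.

*Proof.* For each $j\le J$, partition the slots into consecutive *periods* of length $\tau_j$ and *windows* of length $\tau_{j+1}$. A window contains $L$ periods. For the realized path, the values $m_t$ under $\mu_j$ are constant on each period and follow the stationary walk from period to period.

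Let $X^{(j)}$ and $Y^{(j)}$ be obtained by averaging $X$ and $Y$ over the blocks of length $\tau_j$. These averages are nested orthogonal projections, so
$$\sum_{j=1}^J\sum_{t=1}^T\Big[(X_t^{(j)}-X_t^{(j+1)})^2+(Y_t^{(j)}-Y_t^{(j+1)})^2\Big]\le2N^2T.$$
Call a window *regular* if, for both $X$ and $Y$, no period average exceeds the window average by more than $\varepsilon$. An irregular window contributes at least $\varepsilon^2/L$ times its length to the sum above. Over all $j$, the irregular windows therefore have total length at most $2N^2LT/\varepsilon^2\le\varepsilon JT$.

Give each window of index $j$ a credit: a $1/J$ share of $\sum(s_RX_t+s_GY_t)$ over its slots, plus the fetch cost paid on $V_j$ during its slots. The credits sum to the left side of the lemma. It suffices to show that a regular window has credit at least $(1-5\varepsilon)\tau_{j+1}/J$.

Let $\bar X$ and $\bar Y$ be the averages over a regular window. If $s_R\bar X+s_G\bar Y\ge1$, we are done. Otherwise, both
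$$a=\frac1{\bar X+\varepsilon}\qquad\text{and}\qquad b=\frac1{\bar Y+\varepsilon}$$
exceed $1/N$. We claim that there are values $\alpha<\beta$ of the walk with
$$\alpha<a,\qquad1-\beta<b,\qquad s_R\bar X+s_G\bar Y+\frac{s_F}{\beta-\alpha}\ge1-3\varepsilon.\tag{9}$$

Let $\alpha_0$ be the largest value below $a$, and $\beta_0$ the smallest value above $1-b$. If $\alpha_0\ge\beta_0$, choose two adjacent values, one of which is $\alpha_0$. Then (9) holds because $s_FN\ge1$.

If $\alpha_0<\beta_0$, take $(\alpha,\beta)=(\alpha_0,\beta_0)$. In this case $a+b+(\beta-\alpha)\le1+2/N$, and the Cauchy–Schwarz inequality gives
$$\frac{s_R}a+\frac{s_G}b+\frac{s_F}{\beta-\alpha}\ge\frac{(\sqrt{s_R}+\sqrt{s_G}+\sqrt{s_F})^2}{1+2/N}\ge1-2\varepsilon.$$
This implies (9).

By regularity, each period of the window has a slot $t$ with $X_t\le1/a$. In that slot, the components of $S_{t-1}$ with $m_t\le\alpha$ have $\mu_j$-measure at most $N\eta$. Likewise, each period has a slot in which the components of $\bar S_{t-1}$ with $m_t\ge\beta$ have measure at most $N\eta$.

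Discard all these exceptional components, which have total measure at most $2LN\eta$. Each remaining component of $V_j$ must be fetched during the window once for every upcrossing of its walk. A discarded component has at most $L$ upcrossings. By (7), the fetch cost on $V_j$ during the window is at least
$$W_j\left[\frac{(1-\varepsilon)L\phi}{\beta-\alpha}-2L^2N\eta\right]\ge(1-2\varepsilon)\,\frac{\tau_{j+1}}J\cdot\frac{s_F}{\beta-\alpha}.$$
Together with (9), this gives the required credit. ∎

Lemmas 4 and 5 give $\mathcal C\ge(1-\varepsilon)(1-6\varepsilon)T-\varepsilon(T+M)\ge(1-9\varepsilon)T$. This proves Lemma 3 and Theorem 3. ∎

### 5.6 Proof of Theorem 4(a)

Let $f$ be subadditive and depend on at most $n$ components. Let $Q\subseteq S$ have marginals at least $1/3$. The union of $k=\lceil3\ln(2n)\rceil$ independent copies of $Q$ covers the relevant components of $S$ with probability at least $1/2$. Subadditivity gives
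$$f(S)\le k\,\mathbb Ef(Q)+f(S)/2.$$
Hence $\theta(2k)\le1/3$ for this class. Apply Theorem 1(a) with the triple $(2k,2k,3)$. ∎

### 5.7 Proof of Theorem 4(b)

For large $n$, let $k$ be the largest integer with $128k^216^k\le n$, so that $k=\Theta(\log n)$. Put $T=8k4^k$.

Assign an independent uniform subset $P^\ell\subseteq V$ to each leaf of a binary tree of depth $T$. We claim that some assignment satisfies
$$\Big|\bigcap_{\ell\in I'}P^\ell\ \setminus\ \bigcup_{\ell\in I}P^\ell\Big|\ge\frac{n}{2\cdot4^k}\tag{10}$$
for all disjoint nonempty sets $I,I'$ of at most $k$ leaves each. The left side is binomial with mean at least $n4^{-k}$. By the Chernoff bound, (10) fails with probability at most $\exp(-n4^{-k}/8)\le e^{-2kT}$. There are at most $2^{2kT}$ pairs $(I,I')$, which proves the claim. Fix such an assignment.

Draw a uniform path $v_0,\dots,v_T$. Let $c_t(S)$ be $n/T$ times the number of sets $P^\ell$, with $\ell$ below $v_t$, needed to cover $S$, where this number is capped at $k$. Define $g_t$ in the same way from the sets $\bar P^\ell$. These functions are monotone and subadditive. Hosting $P^{v_T}$ throughout costs at most $3n$.

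Call $S$ *cheap* for a node if the covering numbers of both $S$ and $\bar S$ at that node are below $k$. Suppose $S$ is cheap for one child of $v_{t-1}$ and $S'$ is cheap for the other. Then $S\subseteq\bigcup_{\ell\in I}P^\ell$ and $S'\supseteq\bigcap_{\ell\in I'}P^\ell$ for some $I,I'$ as in (10). Hence
$$|S\triangle S'|\ge \frac{n}{2\cdot4^k}=\frac{4nk}{T}.$$

So, with probability at least $1/2$, every set that is cheap for $v_t$ is at distance at least $2nk/T$ from $S_{t-1}$. In that event,
$$c_t(S_t)+g_t(\bar S_t)+\tfrac12|S_t\triangle S_{t-1}|\ge nk/T.$$
From any initial set, the fetch cost is at least $\frac12\sum_t|S_t\triangle S_{t-1}|-n/2$. Thus $\mathcal C\ge n(k-1)/2$. Independent repetitions remove the effect of $C_0$ and give ratio at least $(k-1)/6$. ∎

## 6 Appendix

*Proof of Corollary 1.* We compute $\theta$ for each class. Let $Q\subseteq S$ have marginals at least $a$.

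- For XOS $f$, an additive function attaining $f(S)$ shows that $\mathbb Ef(Q)\ge af(S)$. Hence $\theta(A)=1/A$.
- For $f=h^q$, Jensen's inequality gives $\mathbb Ef(Q)\ge a^qf(S)$. Equality holds when $h$ is cardinality and $Q$ is a uniform subset of size $a|S|$. Hence $\theta(A)=A^{-1/q}$.
- For $k$-redundant $f$, a union bound gives $\mathbb Ef(Q)\ge(1-k(1-a))f(S)$. Equality holds for a single request $e=S$ of size $k$ when $Q$ omits one uniform element with probability $k(1-a)$ and equals $S$ otherwise. Hence $\theta(A)=1-(1-1/A)/k$.

Substituting these values in Theorem 1 gives the table. ∎

*Proof of Corollary 2.* Use components $i=1,\dots,K-1$ with $w_i=M(\alpha_{i+1}-\alpha_i)$, and set
$$c_t(S)=\frac cM\,w(S),\qquad g_t(U)=r_t\max_{i\in U}g(\alpha_i),$$
where an empty maximum is zero. These functions are submodular, and the prefix $\{1,\dots,j-1\}$ has the same costs as level $\alpha_j$.

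We first show that PH hosts only prefixes. Suppose that $x_{t-1}$ is nonincreasing in $i$ but $x_{t,i}<x_{t,i+1}$. By (5), $q_t$ agrees with $g_t$ on the level set $U=\{j:x_{t,j}\le x_{t,i}\}$. Since $g_t(U\cup\{i+1\})=g_t(U)$, we get $q_{t,i+1}=0$. Also $p_{t,i+1}/w_{i+1}=c/M\ge p_{t,i}/w_i$, because $x_{t,i+1}>0$. The update in (5) then gives $x_{t,i+1}\le x_{t,i}$, a contradiction.

Let $\rho_t$ be the level of $S_t$. The delayed policy hosts $\rho_{t-1}$ in slot $t$. The delay does not increase the fetch cost. It raises the rent and service cost by at most
$$\sum_t\big[c(\rho_{t-1}-\rho_t)+\kappa\Lambda(\rho_t-\rho_{t-1})^+\big]\le\kappa\Lambda\sum_t(\rho_t-\rho_{t-1})^+.$$
With $\gamma=\kappa\Lambda/M$, inequality (6) therefore gives
$$\mathcal C\le\Big(1+\frac{1+\gamma}\lambda\Big)\big(R(P)+G(P)+\lambda F(P)\big).$$

Taking $\lambda=1$ gives the competitive ratio. A static schedule has $R+G\le\kappa T$ and $F\le M$, so the regret is at most $(1+\gamma)\kappa T/\lambda+(\lambda+\gamma)M$. Taking $\lambda=\sqrt{(1+\gamma)\kappa T/M}$ gives the stated bound. ∎
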